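# Limits of Decentralized Quasi-Newton Methods on Quadratics That BFGS Solves Quickly

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decentralized BFGS (D-BFGS) method of Eisen, Mokhtari, and Ribeiro replaces the global inner products of BFGS by neighborhood quantities. We bound how much of the speed of BFGS any such replacement can retain. We consider quadratics with network-sparse Hessian and condition number at most $\kappa$ on which centralized BFGS, with identity initialization and exact line search, has relative error at most $e^{-\sigma t}$ at every iteration $t$. For fixed $\sigma$, large $\kappa$, and accuracy $\varepsilon\le1/\kappa$, the optimal worst-case number of rounds of neighbor communication lies between $\kappa^{1/(\sigma+5)}\log(1/\varepsilon)$ and $\kappa^{1/\sigma}\log(1/\varepsilon)$, up to factors depending on $\sigma$. The exponent of $\kappa$ is below $1/2$ for each fixed $\sigma$ and tends to $1/2$ as $\sigma\to0$. For $\sigma=1/\log^2\kappa$ the complexity is $(\frac12+o(1))\sqrt\kappa\log(1/\varepsilon)$, so Chebyshev iteration is optimal including its constant. The lower bounds hold on paths, with a known Hessian and unlimited messages. The upper bounds assume exact arithmetic and unrestricted local computation.

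## I. Introduction

In many network optimization problems each node can evaluate its block of the gradient from the variables of its neighbors. Gradient descent is then decentralized, but it is slow when the problem is ill conditioned. BFGS can be much faster on such problems, but it uses inner products that involve the whole network.

Eisen, Mokhtari, and Ribeiro [1] remove these inner products by imposing secant conditions on neighborhoods. They prove that the resulting D-BFGS method converges linearly on strongly convex objectives. Later decentralized quasi-Newton and conjugate gradient methods also avoid global inner products [2], [3], while others retain global scalar sums [4]. A natural strengthening of the guarantee in [1] would say that the decentralized method is fast whenever BFGS is fast.

Standard lower bounds do not decide whether this is possible. The bounds in [5]–[8] are worst cases over all problems of given conditioning, and BFGS is itself slow on Nesterov's tridiagonal example. The closest negative result we know is due to Musco, Musco, and Sidford [9]. They give spectra on which exact conjugate gradients needs polylogarithmically many steps, although approximating $1/x$ on tiny intervals around the eigenvalues requires degree $\Omega(\kappa^{1/5})$. That result concerns polynomials, whereas nodes may process their observations nonlinearly. This freedom is useful: a node can recover the limit of a linear iteration from its own history when the history satisfies a short exact recurrence [10], [11].

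This paper studies the quadratics on which BFGS has a prescribed linear rate $e^{-\sigma}$. We prove that every decentralized method needs a number of rounds polynomial in $\kappa$, and we determine the reciprocal of the exponent to within an additive constant. For small $\sigma$ the exponent approaches $1/2$, its value with no assumption on BFGS.

We first define the problem class and communication model (Section II). We then construct pairs of problems that are easy for BFGS and look identical near one end of a path (Section III), and give a method in which each node extrapolates its own history (Section IV). These yield the lower and upper bounds (Section V). Finally, we transfer the lower bounds to penalized consensus with uniform edge weights (Section VI).

## II. Problem Formulation

Consider an undirected network in which node $i$ controls a variable $x_i\in\mathbb R^p$. The nodes minimize

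$$f(x)=\tfrac12x^TAx-b^Tx,\qquad \mu I\preceq A\preceq LI,\qquad \kappa=L/\mu\ge2,$$

where $b\ne0$ and the block $A_{ij}$ vanishes unless $i=j$ or $i,j$ are neighbors. Node $i$ holds $b_i$ and block row $i$ of $A$. This is the quadratic case of the problem in [1]. With $x^*=A^{-1}b$, define

$$\operatorname{err}(x)=\frac{\|x-x^*\|_A}{\|x^*\|_A}=\left(\frac{f(x)-f(x^*)}{f(0)-f(x^*)}\right)^{1/2}.$$

### A. BFGS and decentralized methods

Let $x(t)$ be the BFGS iterates with $x(0)=0$, initial matrix $I$, and exact line search. They coincide with the conjugate gradient iterates [12]. Hence $x^*-x(t)=q_t(A)x^*$, where $q_t$ minimizes $\|q(A)x^*\|_A$ over polynomials of degree at most $t$ with $q(0)=1$. We can take $q_t\in\mathcal R_t$, the set of such polynomials whose roots are all real and positive.

For $\rho=e^{-\sigma}\in(0,1)$, let $\mathcal Q(\kappa,\rho)$ consist of all such problems, on all finite networks, for which

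$$\operatorname{err}(x(t))\le\rho^t\qquad\text{for all }t\ge0.$$

In an *$r$-round method*, the output of node $i$ depends on $b$ only through the blocks within distance $r$ of $i$. It may depend arbitrarily on the network, $A$, $\mu$, $L$, $\rho$, and shared randomness. Let $E(r)$ be the infimum, over these methods, of the worst expected error on $\mathcal Q(\kappa,\rho)$. Let $T(\varepsilon)$ be the least $r$ with $E(r)\le\varepsilon$. Chebyshev iteration uses no inner products and gives

$$E(r)\le2e^{-2r/\sqrt\kappa}.\tag{1}$$

**Notation remark.** The letters $c,C$ denote positive absolute constants that may change between occurrences, and $c_\rho,C_\rho$ depend only on $\rho$. For points $0<\xi_1<\dots<\xi_N$, put

$$P(z)=\prod_j(1-z/\xi_j),\qquad w_j=\prod_{l\ne j}(1-\xi_j/\xi_l)^{-1}.$$

Lagrange interpolation and partial fractions give

$$\sum_jw_jq(\xi_j)=q(0)\quad(\deg q<N),\qquad \frac1{P(z)}=\sum_j\frac{w_j}{1-z/\xi_j}.\tag{2}$$

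## III. Indistinguishable Problems

A right-hand side supported at the far end of a path is invisible to the first node, but it also delays BFGS. We will write such a vector as the difference of two vectors that are each easy for BFGS, by dividing its eigenvector components between them.

A *$(Z,\rho)$-splitting* of $\xi_1,\dots,\xi_N$ is a partition $S_1,S_2$ of the indices with the following property. For each $a\in\{1,2\}$ and $t\ge0$ there is $q_t^a\in\mathcal R_t$, vanishing at $\xi_1$ if $t\ge1$, such that

$$\sum_{j\in S_a}j\,\frac{\xi_j}{\xi_1}\,|w_jq_t^a(\xi_j)|\le Z\rho^t.\tag{3}$$

**Proposition 1.** *Consider a symmetric tridiagonal matrix $0\preceq J\preceq I$ with nonzero subdiagonal entries. Suppose that $N\ge2$ of its positive eigenvalues $\xi_j$ have a $(Z,\rho)$-splitting, and that their unit eigenvectors $v_j$ have first entries $u_j$ with $|u_j|\ge1/(Hj)$. Put $s=1/(\kappa-1)$ and $A=J+sI$.*

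*There are two problems in $\mathcal Q(\kappa,\rho)$ on the path, both with Hessian $A$, such that every $(N-2)$-round method has expected error at least*

$$\frac{\kappa^{-1/2}}{6HZ\,P(-s)}$$

*on one of them. The factor $\kappa^{-1/2}$ can be omitted if $\xi_1$ is the smallest eigenvalue of $J$.*

*Proof.* The spectrum of $A$ lies in $[s,1+s]$, whose endpoints have ratio $\kappa$. Define

$$z_j=\frac{w_j\xi_j}{u_j(\xi_j+s)},\qquad \omega=\frac{HZ\xi_1}{\sqrt{\xi_1+s}}.$$

Let $y$ be a multiple of $v_1$ with $\|y\|_A=2\omega$, and set

$$x^1=y+\sum_{j\in S_1}z_jv_j,\qquad x^2=y-\sum_{j\in S_2}z_jv_j,\qquad b^a=Ax^a.$$

We have $\|z_jv_j\|_A\le(\omega/Z)\,j(\xi_j/\xi_1)|w_j|$. Thus (3) with $t=0$ gives $\omega\le\|x^a\|_A\le3\omega$.

For $t\ge1$, take $q(\lambda)=q_t^a(\lambda-s)/q_t^a(-s)$. Then $q(0)=1$ and $q(A)y=0$. Since $q_t^a(-s)\ge1$, (3) gives $\|q(A)x^a\|_A\le\omega\rho^t$. Both problems therefore belong to $\mathcal Q(\kappa,\rho)$.

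For $0\le k\le N-2$, the first identity in (2) gives

$$e_1^TJ^k(b^1-b^2)=\sum_jw_j\xi_j^{k+1}=0.$$

The vectors $J^ke_1$ for these $k$ span the first $N-1$ coordinates. Hence $b^1$ and $b^2$ agree within distance $N-2$ of node 1, and the output of that node has the same distribution in both problems. However, the second identity in (2) gives

$$e_1^T(x^1-x^2)=\sum_j\frac{w_j}{1+s/\xi_j}=\frac1{P(-s)}.$$

In one of the problems, node 1 has expected absolute error at least $1/(2P(-s))$. The expected relative error is then at least

$$\frac{\sqrt{\lambda_{\min}(A)}}{6\omega P(-s)}=\frac{\sqrt{\lambda_{\min}(A)(\xi_1+s)}}{\xi_1}\cdot\frac1{6HZ\,P(-s)}.$$

The first factor is at least $\sqrt s\ge\kappa^{-1/2}$. It is at least $1$ when $\lambda_{\min}(A)=\xi_1+s$. ∎

Any distinct points in $(0,1]$ can be used in Proposition 1, by the classical reconstruction of a Jacobi matrix [13]. Apply the Lanczos process to $\operatorname{diag}(\xi_j)$, starting from the unit vector with entries proportional to $1/j$. This gives an $N\times N$ matrix $J$ with $H=2$. A splitting therefore implies

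$$E(N-2)\ge\frac1{12Z\,P(-s)}.\tag{4}$$

## IV. Local Extrapolation

To show that the construction is close to optimal, we give a method based on the minimum-norm principle of optimal recovery [14]. Normalize $L=1$.

A *fit* to numbers $m_0,\dots,m_{r-1}$ consists of polynomials $q_t\in\mathcal R_t$ for $0\le t\le r$, and a finitely supported signed measure $\nu$ on $[1/\kappa,1]$ satisfying $\int\lambda^{k+1}d\nu=m_k$ for $0\le k<r$. Its *cost* is

$$\int W\,d|\nu|,\qquad W(\lambda)=\max_{0\le t\le r}\rho^{-t}|q_t(\lambda)|.$$

**Algorithm 1** (for each scalar coordinate $i$, at the node that owns it).

1. Compute $m_k=(A^kb)_i$ for $0\le k<r$ by exchanges with neighbors.
2. Choose a fit whose cost is at most twice the infimum.
3. Output the total mass $\hat x_i=\int d\nu$ of its measure.

Fits exist by interpolation. Since $W\ge1$, every cost is at least $\max_k|m_k|$. Step 2 is therefore well defined, with $\nu=0$ if all $m_k$ vanish. Each node sends one vector in $\mathbb R^p$ per round and uses only its own data and $\mu,L,\rho$. We make no claim about the arithmetic cost or numerical stability of Step 2.

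## V. Convergence Analysis

### A. Lower bounds

The first bound applies however fast the prescribed rate of BFGS is.

**Theorem 1.** *Consider $\mathcal Q(\kappa,\rho)$ with $\rho=e^{-\sigma}$, and let $\alpha=\sigma+5$. For all $\kappa\ge2$ and $r\ge0$,*

$$E(r)\ge c_\rho\exp\!\big(-2\alpha r(\kappa-1)^{-1/\alpha}\big).$$

*Proof.* See Appendix A. ∎

For $\rho$ near one, a different splitting brings the exponent close to that in (1).

**Theorem 2.** *There is an absolute $\sigma_0\in(0,1/2]$ with the following property. For each $0<\sigma\le\sigma_0$ there is $\alpha\in(2,\,2+C\sigma\log(1/\sigma)]$ such that, for $\rho=e^{-\sigma}$ and all $\kappa\ge2$, $r\ge0$,*

$$E(r)\ge c\,\sigma^8\exp\!\big(-\alpha r(\kappa-1)^{-1/\alpha}\big).$$

*Proof.* See Appendix B. ∎

Each bound comes from two problems with scalar variables on a path of $r+2$ nodes. They have the same Hessian and differ only in the last entry of $b$. In particular, for every $\theta<1/2$ there is a fixed accuracy that BFGS reaches in $O(1)$ iterations on such pairs, while decentralized methods need $\Omega(\kappa^\theta)$ rounds.

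**Remark 1.** Run D-BFGS from zero, with parameters independent of $b$ and with the skipping rule of [1, Remark 1]. Its first $t$ iterations take at most $3t+2$ rounds. Suppose a bound $f(x(t))-f(x^*)\le\bar c^{\,t}(f(0)-f(x^*))$, as in [1, Theorem 2], holds for its iterates on all problems of $\mathcal Q(\kappa,\rho)$ on a path with $n\ge7+\kappa^{1/\alpha}$ nodes. Taking $r=n-2$ and $t=\lfloor(n-4)/3\rfloor$ in either theorem gives

$$1-\bar c\le C_\rho\kappa^{-1/\alpha}.$$

No change to the local stepsizes or curvature updates can remove this restriction.

### B. Upper bounds

The analysis of Algorithm 1 rests on a converse to the splitting construction.

**Lemma 1.** *Consider $N\ge2$ distinct points $\xi_j\in[1/\kappa,1]$ and a partition $S_1,S_2$ of their indices. Suppose that polynomials $q_t^a\in\mathcal R_t$ satisfy*

$$|w_jq_t^a(\xi_j)|\le Me^{-\sigma t}\qquad(j\in S_a,\ 0\le t<N).\tag{5}$$

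*Put $\Lambda=\log(MN)$. Then*

*(a) $N\le2(1+\Lambda/\sigma)\kappa^{1/\sigma}$;*

*(b) if $\sigma\le1/2$, then $N\le\sigma^{-C}\Lambda\,\kappa^{1/2-\sigma^C}$.*

*Proof.* See Appendix C. ∎

**Theorem 3.** *Consider Algorithm 1 in exact arithmetic, with $r\ge1$, on any problem in $\mathcal Q(\kappa,\rho)$. Then*

$$\operatorname{err}(\hat x)\le\rho^r+3(r+1)^2\sqrt\kappa\,e^{-\Lambda_r},\qquad \Lambda_r=\sigma\Big(\frac r{2\kappa^{1/\sigma}}-1\Big).$$

*If $\sigma\le1/2$, the bound also holds with $\Lambda_r=\sigma^Cr/\kappa^{1/2-\sigma^C}$.*

*Proof.* See Appendix D. ∎

This bound does not depend on the size or topology of the network. Combining it with the lower bounds gives the main result.

**Theorem 4.** *Consider the round complexity of $\mathcal Q(\kappa,\rho)$, with $\rho=e^{-\sigma}$, at accuracy $0<\varepsilon\le1/\kappa$.*

*(a) For fixed $\sigma>0$ and all sufficiently large $\kappa$,*
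$$c_\rho\kappa^{1/(\sigma+5)}\le\frac{T(\varepsilon)}{\log(1/\varepsilon)}\le C_\rho\kappa^{1/\sigma}.$$

*(b) For fixed $\sigma\le\sigma_0$ and all sufficiently large $\kappa$,*
$$c_\rho\kappa^{1/2-C\sigma\log(1/\sigma)}\le\frac{T(\varepsilon)}{\log(1/\varepsilon)}\le C_\rho\kappa^{1/2-\sigma^C}.$$

*(c) For $\sigma=1/\log^2\kappa$ and $\kappa\to\infty$, uniformly in $\varepsilon$,*
$$T(\varepsilon)=\big(\tfrac12+o(1)\big)\sqrt\kappa\,\log(1/\varepsilon).$$

*Proof.* For (a) and (b), solve the bounds of Theorems 1–3 for $r$. The prefactors are absorbed because $\log\kappa\le\log(1/\varepsilon)$.

For (c), Theorem 2 has $(\alpha-2)\log\kappa\to0$ and $\log(1/\sigma)=o(\log(1/\varepsilon))$. This gives the lower bound, and (1) gives the upper bound. ∎

The classes grow with $\rho$, so (b) shows that the exponent is below $1/2$ for every fixed $\rho$. In case (c), BFGS needs at most $\lceil\log^2\kappa\,\log(1/\varepsilon)\rceil$ iterations, yet decentralized methods cannot improve on Chebyshev iteration by even a constant factor.

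## VI. Consensus Optimization

The Hessians above were chosen through their spectra. The separation also occurs in the primal penalty formulation studied in [1], with elementary local costs. Let $\mathsf W$ be the symmetric stochastic matrix of the $n$-node path with every edge weight equal to $1/4$. For scalar data $d_i$, consider

$$\phi(x)=\frac12\sum_{i=1}^n(x_i-d_i)^2+\frac{\kappa-1}{2}\,x^T(I-\mathsf W)x.\tag{6}$$

**Proposition 2.** *Consider the problems in $\mathcal Q(\kappa,\rho)$ of the form (6), with $n=\lceil100(r+2)^{\alpha+1}\rceil$. The bounds of Theorems 1 and 2 hold for this subclass after the argument of the exponential is doubled and the prefactor is divided by $C\sqrt{\kappa n}$.*

*Proof.* See Appendix E. ∎

For $\varepsilon\le\kappa^{-2}$ the extra prefactor can be absorbed. All lower bounds of Theorem 4 then hold for (6), up to constant factors.

## VII. Conclusions

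On quadratics where BFGS converges at rate $e^{-\sigma}$, restricting communication to neighbors costs a power of the condition number. The reciprocal of the exponent lies between $\max(2,\sigma)$ and $\sigma+5$. The lower bounds apply to D-BFGS and to every other decentralized method. We have not determined the exponent exactly at fixed $\sigma$. For small $\sigma$, its distance from $1/2$ lies between $\sigma^C$ and $C\sigma\log(1/\sigma)$.

## Appendix A: Proof of Theorem 1

We begin with estimates used in both constructions. Let $N=r+2$, $\alpha>2$, and

$$\xi_j=\tau_j^\alpha,\qquad\text{where }\tau_j=j/N\ \text{ or }\ \tau_j=\sin\frac{\pi j}{2N}.$$

In both cases $\tau_j/j$ is nonincreasing, so

$$\xi_j/\xi_l\le(j/l)^\alpha\qquad(j\ge l).\tag{7}$$

Also $\prod_{l\ne j}|1-\tau_j^2/\tau_l^2|\ge1/2$. In the first case, the product is at least the corresponding infinite product, which equals $1/2$ by Euler's sine product. In the second case, $0,\tau_1^2,\dots,\tau_N^2$ are the Chebyshev–Lobatto points of $[0,1]$. Their barycentric weights are proportional to $(-1)^j$, halved at the endpoints [15]. The product therefore equals $1/2$ for $j<N$ and $1$ for $j=N$.

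The function $(x^\alpha-1)/(x^2-1)$ is at least $1$ for $0<x<1$, and at least $\max(\alpha/2,x^{\alpha-2})$ for $x>1$. Applying this at $x=\tau_j/\tau_l$ gives

$$|w_j|\le2\prod_{l<j}\min\Big\{\frac2\alpha,\Big(\frac{\tau_l}{\tau_j}\Big)^{\alpha-2}\Big\}.\tag{8}$$

For $s>0$, put $\beta=s^{1/\alpha}$. Then $\log P(-s)\le\frac\alpha2\sum_j\log(1+\beta^2/\tau_j^2)$. Bound this decreasing sum by an integral, and use

$$\int_0^\infty\log\Big(1+\frac{\beta^2}{v^2}\Big)dv=\pi\beta,\qquad \int_0^{\pi/2}\log\Big(1+\frac{\beta^2}{\sin^2v}\Big)dv=\pi\operatorname{arsinh}\beta.$$

It follows that

$$\log P(-s)\le\begin{cases}2\alpha Ns^{1/\alpha},&\tau_j=j/N,\\ \alpha Ns^{1/\alpha},&\tau_j=\sin\frac{\pi j}{2N}.\end{cases}\tag{9}$$

Now take $\tau_j=j/N$ and $\alpha=\sigma+5$. By (8) and Stirling's bound,

$$|w_j|\le2(j!/j^j)^{\alpha-2}\le C_\rho j^\alpha e^{-(\alpha-2)j}.$$

Let $S_1$ contain the odd indices and $S_2$ the even indices. For $t\ge1$, give $q_t^1$ the roots $\xi_1,\xi_3,\dots,\xi_{2t-1}$. Give $q_t^2$ the root $\xi_1$ and the $t-1$ roots $\xi_2,\xi_4,\dots,\xi_{2t-2}$. Indices above $N$ are omitted.

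A nonzero term of (3) has $j\ge2t$, in which case no root was omitted. The product of the root indices is at least $2^{t-1}(t-1)!$. Hence (7) gives

$$|q_t^a(\xi_j)|\le\Big(2t\,\frac{(j/2)^t}{t!}\Big)^\alpha\le(je^{j/2})^\alpha.$$

The final bound also holds for $q_0^a=1$. Each nonzero term of (3) is thus at most

$$C_\rho j^{3\alpha+1}e^{-(\sigma+1)j/2}\le C_\rho j^{3\alpha+1}e^{-j/2}\rho^t.$$

Summing gives a splitting with $Z=C_\rho$. The theorem follows from (4) and (9), since $s\le1$ allows $N=r+2$ to be replaced by $r$ at the cost of a constant. ∎

## Appendix B: Proof of Theorem 2

Take $\tau_j=\sin\frac{\pi j}{2N}$ and

$$K=\Big\lfloor\frac1{2\sigma}\Big\rfloor,\qquad\delta=\frac{24\log K}{K},\qquad\alpha=2e^\delta.$$

For small $\sigma$ we have $K\ge3$, $\alpha\le3$, $K^{\alpha/2}\le2K$, and $\alpha\le2+C\sigma\log(1/\sigma)$. By (8), $|w_j|\le3e^{-\delta j}$. Since $\log(Kv)/v$ decreases for $v\ge K$,

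$$(Kj/m)^{\alpha m}\le e^{\delta j/4}\qquad\text{whenever }j\ge Km.\tag{10}$$

Divide the indices into blocks $I_k=\{j\le N:K^k\le j<K^{k+1}\}$, $k\ge0$. Let $S_a$ be the union of the blocks with $k\equiv a\pmod2$.

Fix $a$ and $t\ge2$. Choose $k\ge0$ of this parity with $K^{k-1}\le t/2<K^{k+1}$. Put $m=\lfloor t/2\rfloor$ and $\ell=\max(1,K^{k-1})\le m$. The polynomial

$$F(\xi)=\prod_{l\le\min(\ell,N)}(1-\xi/\xi_l)$$

vanishes at $\xi_1$ and on all blocks of $S_a$ before $I_k$. If $K^k>N$, take $q_t^a=F$, and the sum in (3) is zero.

Otherwise take $q_t^a=FG$. Here $G$ is the degree-$m$ Chebyshev polynomial of the interval $[\xi_{K^k},K^\alpha\xi_{K^k}]$, normalized by $G(0)=1$. The remaining indices of $S_a$ are of two kinds.

If $j\in I_k$, then $\xi_j$ lies in this interval by (7). Therefore

$$|G(\xi_j)|\le2e^{-2m/K^{\alpha/2}}\le2e^{-(t-1)/(2K)}\le4\rho^t.$$

If $j\ge K^{k+2}$, then $j>Kt/2\ge Km$. Since $K^k>m/K$, (7) and (10) give

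$$|G(\xi_j)|\le(j/K^k)^{\alpha m}\le e^{\delta j/4}\le\rho^te^{\delta j/2}.$$

The last step uses $\delta j/4\ge3t\log K\ge\sigma t$.

For both kinds of index, $|F(\xi_j)|\le j^3$ if $\ell=1$. If $\ell>1$, then $j\ge K\ell$, and (10) gives $|F(\xi_j)|\le(ej/\ell)^{\alpha\ell}\le e^{\delta j/4}$.

Every term of (3) is consequently at most $12j^7e^{-\delta j/4}\rho^t$. The same holds for $t=0,1$ with $q_0^a=1$ and $q_1^a=1-\xi/\xi_1$. Summing gives a splitting with $Z\le C\delta^{-8}\le C\sigma^{-8}$. Apply (4) and (9). ∎

## Appendix C: Proof of Lemma 1

Taking $t=0$ in (5) gives $|w_j|\le M$. Since $w_1>1$, we have $M>1$ and $\Lambda\ge\log N\ge\log2$.

**Part (a).** Fix $x$ and suppose that $S=\{j\in S_a:\xi_j\le x\}$ is nonempty. The Lagrange weights of these points are $w_j\prod_{l\notin S}(1-\xi_j/\xi_l)$. A factor in this product has modulus at most $1$ if $\xi_l>x$, and at most $x/\xi_l$ otherwise. Applying (2) on $S$ to $q^a_{|S|-1}$ and using (5) gives

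$$\sigma|S|\le\Lambda+\sigma+\sum_{l\notin S_a}\log^+(x/\xi_l).$$

This also holds when $S$ is empty. Let $n(x)$ count all points $\xi_j\le x$. Adding the inequalities for $a=1,2$ gives

$$\sigma n(x)\le Y(x):=2(\Lambda+\sigma)+\sum_l\log^+(x/\xi_l).$$

Almost everywhere, $xY'(x)=n(x)\le Y(x)/\sigma$. Hence

$$\sigma N\le Y(1)\le\kappa^{1/\sigma}Y(1/\kappa)=2(\Lambda+\sigma)\kappa^{1/\sigma}.$$

**Part (b).** We compare the growth of $P$ on the negative axis with its size on the positive axis, as in proofs of the $\cos\pi\rho$ theorem [16]. The bound $|w_j|\le M$ alone yields the exponent $1/2$. We show that (5) forces an improvement within each sufficiently long range of scales.

*Step 1: Poisson representation.* Define

$$V(x)=\log P(-x),\qquad\psi(z)=\log M+\log\Big(1+\sum_j|1-z/\xi_j|^{-1}\Big).$$

The function $V$ is increasing and concave on $[0,\infty)$, with $V(0)=0$. By (2), $u=\log|P|+\psi$ is nonnegative.

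Let $\omega_z$ be harmonic measure for $\mathbb C\setminus[0,\infty)$. The half-plane Poisson formula, in the variable $\sqrt{-z}$, gives

$$\log|P(z)|=\int\log|P|\,d\omega_z,\qquad d\omega_{-x}(\lambda)=\frac{\sqrt x\,d\lambda}{\pi\sqrt\lambda\,(x+\lambda)}.$$

The last density is at most $1/(2\pi\lambda)$ and has total mass one. Thus $\int|1-\lambda/\xi|^{-1/2}d\omega_{-x}\le C$ for every $\xi>0$. We also have

$$0\le\psi(\lambda)\le\log M+2\log\Big(1+\sum_j|1-\lambda/\xi_j|^{-1/2}\Big).$$

Concavity of the logarithm gives $\int\psi\,d\omega_{-x}\le C\Lambda$. Hence the nonincreasing function

$$D(x)=\frac1\pi\int_0^\infty\frac{u(\lambda)\,d\lambda}{\sqrt\lambda\,(x+\lambda)}$$

satisfies

$$V(x)\le\sqrt x\,D(x)\le V(x)+C\Lambda.\tag{11}$$

Suppose $x/2\le|z|\le3x$ and $v=|\operatorname{Im}z|/x\in(0,1]$. Comparing Poisson kernels gives $cv\,\omega_{-x}\le\omega_z\le Cv^{-1}\omega_{-x}$. Apply the first inequality to $u$ and the second inside the logarithm that bounds $\int\psi\,d\omega_z$. This yields

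$$\log|P(z)|\ge cvV(x)-C\Lambda-2\log(1/v).\tag{12}$$

*Step 2: Scales with few large weights.* Let $0<h\le V(x)/2$. Call $\xi_j$ *heavy* if $|w_j|\ge Me^{-h}$. Call $x$ *crowded* if $[x/2,5x/2]$ contains more than $c_1V(x)$ heavy points. We claim that, for a small absolute $c_1$, an uncrowded $x$ satisfies

$$\frac1x\int_x^{2x}u(\lambda)\,d\lambda\ge ch-C\Lambda-C\log\frac{V(x)}h.\tag{13}$$

Let $\Phi$ be the part of the partial fraction sum (2) belonging to heavy points. Then $|1/P-\Phi|\le e^{\psi-h}$. Put $\eta=h/V(x)$, and consider $z=\lambda+\eta xe^{i\varphi}$ with $\lambda\in[x,2x]$, so that $v=\eta|\sin\varphi|$.

Since $|1-z/\xi_j|\ge|\operatorname{Im}z|/|z|\ge v/3$, we have $\psi(z)\le C\Lambda+\log(1/v)$. Together with (12), this gives

$$\log|\Phi(z)|\le-ch|\sin\varphi|+C\Lambda+2\log\frac1{\eta|\sin\varphi|}.$$

Jensen's formula on this circle shows that, for an absolute $c_0\in(0,1]$ and almost every $\lambda$,

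$$\log|\Phi(\lambda)|\le-c_0h+C\Lambda+2\log\frac1\eta+\sum_{\xi_j\text{ heavy}}\log^+\frac{\eta x}{|\lambda-\xi_j|}.$$

The inequality is trivial if $\Phi\equiv0$. Because $e^{-u}\le|\Phi|+e^{-h}$, the same upper bound holds for $-u(\lambda)$ after enlarging $C$.

Each term of the sum has integral at most $2\eta x$, and only points in $[x/2,5x/2]$ contribute. The sum therefore has mean at most $2c_1h$ on $[x,2x]$. Taking $c_1=c_0/4$ proves (13).

*Step 3: Few scales are crowded.* Suppose that

$$V(x_0)\ge\sigma^{-C_1}\Lambda,\tag{14}$$

where $C_1$ is a large absolute constant. Set $t=\lfloor c_1V(x_0)/16\rfloor\ge1$ and $h=\sigma t/2$.

Let $x\ge x_0$ be crowded. For some $a$, the set $S\subseteq S_a$ of indices of heavy points in $[x/2,5x/2]$ has $|S|>c_1V(x)/2\ge8t$. In particular $t<N$, and (5) gives

$$|q_t^a(\xi_j)|\le e^{-h}\qquad(j\in S).\tag{15}$$

Let $Q$ be the monic polynomial formed from the $m\le t$ roots of $q_t^a$ in $[x/8,5x]$. We claim that $\max_{j\in S}|Q(\xi_j)|\ge(cx)^m$.

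For $m\ge1$, write this maximum as $(\beta x)^m$. Let $\ell$ be the largest multiple of $m$ that is smaller than $|S|$, so $\ell\ge c_1V(x)/4$. Choose $S'\subseteq S$ of size $\ell+1$. Interpolating the monic polynomial $Q^{\ell/m}$ gives

$$1=\sum_{j\in S'}\frac{Q(\xi_j)^{\ell/m}}{\prod_{l\in S'\setminus\{j\}}(\xi_j-\xi_l)}.$$

Some denominator therefore has modulus at most $N(\beta x)^\ell$. For its index $j$,

$$M^{-1}\le|w_j|^{-1}\le N(2\beta)^\ell P(-3x)\le N(2\beta)^\ell e^{3V(x)}.$$

Since $\Lambda\le V(x)$, we obtain $2\beta\ge e^{-16/c_1}$. This proves the claim.

Evaluate $q_t^a$ at a point of $S$ that maximizes $|Q|$. Each root $\zeta<x/8$ contributes a factor of modulus at least $e$. The roots of $Q$ together contribute at least $c^m$. Each root $\zeta>5x$ contributes at least $e^{-5x/\zeta}$. Thus (15) implies

$$h+\#\{\zeta<x/8\}\le C\sum_{\zeta\ge x/8}\min(1,x/\zeta).\tag{16}$$

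Define $G_a(x)=h+\sum_\zeta\min(1,x/\zeta)$, summing over all roots of $q_t^a$ with multiplicity. Replacing $x$ by $x/16$ at least halves every term with $\zeta\ge x/8$. By (16), $G_a(x)\ge(1+c)G_a(x/16)$.

Both $G_1$ and $G_2$ are nondecreasing and take values in $[h,h+t]$. The ratio of these endpoints is $1+2/\sigma$. Hence at most $C\log(1/\sigma)$ of the scales $16^kx_0$, $k\ge0$, are crowded. There is therefore an uncrowded $x\in[x_0,Rx_0/16]$, where $R=\sigma^{-C_2}$ and the absolute constant $C_2$ does not depend on $C_1$.

*Step 4: Iteration.* At this $x$ we have $h\ge c\sigma V(x_0)$ and, by concavity, $V(x)/h\le CR/\sigma$. For large $C_1$, (14) makes the right side of (13) at least $c\sigma V(x_0)$. It also gives $\sqrt{x_0}D(x_0)\le2V(x_0)$ by (11). Consequently,

$$D(x_0)-D(Rx_0)\ge D(x)-D(16x)\ge\frac c{x^{3/2}}\int_x^{2x}u\,d\lambda\ge\frac{c\sigma}{\sqrt R}D(x_0).$$

Thus $D(Rx_0)\le R^{-\delta}D(x_0)$ whenever (14) holds, where $\delta=\sigma^{C_3}<1/2$ for an absolute $C_3$.

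By (2),

$$\frac1{2MN}\le P\Big(\frac1{2\kappa}\Big)\le\exp\Big(-\sum_j\frac1{2\kappa\xi_j}\Big)\le e^{-V(1/\kappa)/2}.$$

So $V(1/\kappa)\le4\Lambda$, and (14) fails for $x_0\le1/\kappa$.

Let $k\ge0$ be the first index for which (14) fails at $R^{-k}$. If $k=0$, the bound $N\log2\le V(1)$ proves (b). Otherwise $R^{k-1}<\kappa$. Apply the contraction at $R^{-1},\dots,R^{-(k-1)}$, and then use monotonicity and (11):

$$N\log2\le D(1)\le R^{-\delta(k-1)}D(R^{-k})\le2\sigma^{-C_1}\Lambda\sqrt R\,\kappa^{1/2-\delta}.$$

This proves (b). ∎

## Appendix D: Proof of Theorem 3

We first exhibit fits of small cost. Let $\tilde A$ be the orthogonal compression of $A$ to $\operatorname{span}\{b,\dots,A^{r-1}b\}$. It has at most $r$ eigenvalues $\lambda_l$, all in $[1/\kappa,1]$. We have $\tilde A^kb=A^kb$ for $k<r$, and the BFGS iterate $x(r)$ satisfies $\tilde Ax(r)=b$.

Write $x(r)=\sum_ly_l$ with $\tilde Ay_l=\lambda_ly_l$. The measure $\nu_i=\sum_l(y_l)_i\delta_{\lambda_l}$, together with the BFGS polynomials $q_t$, is a fit for coordinate $i$. Its mass is $x_i(r)$. Denote its weight function by $W$ and its cost by $\gamma_i$.

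For $t\le r$ we have $q_t(\tilde A)x(r)=x(r)-x(t)$. This vector is $A$-orthogonal to $x^*-x(r)$, so its $A$-norm is at most $\rho^t\|x^*\|_A$. The vectors $y_l$ are orthogonal, and Cauchy–Schwarz gives

$$\sum_i\gamma_i^2\le r\sum_{t=0}^r\rho^{-2t}\|q_t(\tilde A)x(r)\|^2\le r(r+1)\kappa\|x^*\|_A^2.\tag{17}$$

Let $\hat\nu_i$ and $\hat W$ belong to the fit chosen by the algorithm. Suppose $\Delta_i=x_i(r)-\hat x_i\ne0$. The measure $\nu=(\nu_i-\hat\nu_i)/\Delta_i$ satisfies

$$\int q\,d\nu=q(0)\quad(\deg q\le r),\qquad\int\min(W,\hat W)\,d|\nu|\le M:=\frac{3\gamma_i}{|\Delta_i|}.$$

Minimize the last integral over measures on the same finite set that satisfy these $r+1$ linear constraints. This weighted $\ell_1$ problem has a solution with at most $r+1$ atoms. Fewer atoms are impossible, since a polynomial of degree at most $r$ could vanish at all of them and equal one at zero.

The solution thus has $N=r+1$ atoms $\xi_j$, and its masses are their Lagrange weights $w_j$. Assign each atom to $S_1$ or $S_2$ according to which of $W,\hat W$ is smaller there, breaking ties arbitrarily. Then (5) holds, and Lemma 1 gives $\log(MN)\ge\Lambda_r$. Equivalently,

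$$|\Delta_i|\le3(r+1)e^{-\Lambda_r}\gamma_i.$$

By (17) and $A\preceq I$,

$$\|\hat x-x(r)\|_A\le3(r+1)^2\sqrt\kappa\,e^{-\Lambda_r}\|x^*\|_A.$$

Adding $\operatorname{err}(x(r))\le\rho^r$ completes the proof. ∎

## Appendix E: Proof of Proposition 2

After scaling, which does not change the BFGS iterates, (6) has Hessian $J+sI$ with $J=I-\mathsf W$ and an arbitrary linear term. The eigenvalues of $J$ are $\sin^2\frac{\pi k}{2n}$ for $0\le k<n$. For $k\ge1$, the corresponding unit eigenvector has first entry $\sqrt{2/n}\cos\frac{\pi k}{2n}$. This entry is at least $n^{-1/2}$ when the eigenvalue is at most $1/2$.

Take the points $\xi_j$ of Appendix A or B, with $N=r+2$. In both cases $\tau_{j+1}^2-\tau_j^2\ge\tau_1^2\ge N^{-2}$. Superadditivity of $x^{\alpha/2}$ shows that $0,\xi_1,\dots,\xi_N$ are at least $N^{-\alpha}$ apart.

Let $\xi_j'$ be the largest eigenvalue of $J$ not exceeding $\xi_j/2$. Then

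$$0\le\xi_j-2\xi_j'\le\frac\pi n\le\frac{N^{-\alpha}}{30N}.$$

Replacing $\xi_j$ by $2\xi_j'$ changes every point and every difference of points by a factor within $1\pm1/(30N)$.

Use the same partition, and define the polynomials from the points $\xi_j'$. The weights $w_j$ and the values of the polynomials with roots at these points are products of at most $N$ ratios of such quantities. They change by bounded factors. The same is true of the bound $(\xi_j/\xi_{K^k})^m$ used for $j\ge K^{k+2}$ in Appendix B, since $m\le N$ there.

For $j\in I_k$, we have $j/K^k\le KN/(N+1)$. Hence $\xi_j'\le K^\alpha\xi'_{K^k}$, and the Chebyshev estimate on that block remains valid.

The points $\xi_j'$ therefore have a $(CZ,\rho)$-splitting. Moreover, $\prod_j(1+s/\xi_j')\le P(-3s)$. Apply Proposition 1 with $H=\sqrt n$, and use (9) with $3^{1/\alpha}\le2$. ∎
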